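# Exact Learning Rates of Regularized Regression with p-loss and Sample Dependent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best learning rate of kernel regularized regression with the loss $|t|^p$ when the Mercer kernel may depend on the inputs but not on the outputs. The inputs are uniform on a cube, the noise is Gaussian with variance at most one, and the regression function lies in a bounded Besov ball with integrability index $1\le q<2$. For every $p>1$ we find the optimal mean squared $L^2$ error up to constants, apart from a logarithm at no more than one value of $p$. Least squares, which gives the linear minimax rate, is strictly the worst choice. For bounded variation on an interval the exponent is $2/(2+p)$ for $p\le2$, $1-1/p$ for $2\le p\le3$, and the minimax exponent $2/3$ for $p\ge3$. The lower bounds cover norm regularization and coefficient regularization with any fixed kernel. The upper bounds use sample dependent kernels.

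**Key–Words:** Regularized regression, p-loss, sample dependent hypothesis spaces, Besov spaces, lower bounds, linear estimators.

## 1 Introduction

Kernel regression with the loss $|t|^p$ is consistent under a $p$-th moment condition [3]. Sheng, Yu, Ye and Han [13] gave upper bounds for two versions of it with sample dependent hypothesis spaces, and observed that these bounds change with $p$. Upper bounds cannot tell whether $p$ changes what can be learned. We settle this question on bounded Besov balls.

Let $X=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(X)$. The sample $z=((x_i,y_i))_{i=1}^m$ satisfies
$$y_i=f(x_i)+\sigma\xi_i,\qquad 0\le\sigma\le1,$$
where the $x_i$ are uniform on $X$, the $\xi_i$ are standard normal, and all are independent. Since $f$ minimizes the $p$-risk for every $p>1$, different losses can be compared by the same error $\|f_z-f\|^2$.

For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, put
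$$f_z=\arg\min_{h\in\mathcal H_K}\ \frac1m\sum_{i=1}^m|y_i-h(x_i)|^p+\lambda\|h\|_K^2.\tag{1}$$
We call (1) a *sample dependent scheme* if $K$ and $\lambda>0$ depend measurably on $\overline X=(x_1,\dots,x_m)$ and do not depend on the outputs.

A fixed kernel gives the norm regularization of [13]. Coefficient regularization [13, 15, 17] penalizes $\sum_kc_kK_0(\cdot,x_k)$ by $m\sum_kc_k^2$. It is the case
$$K(x,x')=\frac1m\sum_kK_0(x,x_k)K_0(x',x_k),$$
for any continuous $K_0$. The definition also covers every ridge-penalized fit on continuous features learned without labels. For $p=2$ these schemes are linear in the outputs, and they approximate every linear estimator (Lemma 5).

Fix $s>0$, $1\le q<2$ and an integer $\ell\ge s$. With $\omega_\ell(f,t)_q$ the $\ell$-th modulus of smoothness in $L^q(X)$, let
$$\mathcal F=\{f:\ \|f\|_\infty\le1,\quad \omega_\ell(f,t)_q\le t^s\ \text{ for all }t>0\}.$$
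For $\ell>s$ this is a bounded ball of $B^s_{q,\infty}$. For $\ell=s=q=1$ it is a ball of bounded functions of bounded variation. Define
$$\mathcal R_p(m)=\inf_{K,\lambda}\ \sup_{f\in\mathcal F,\ 0\le\sigma\le1}\mathbb E\|f_z-f\|^2,$$
with the infimum over sample dependent schemes. Put
$$\beta=\frac sd,\qquad \nu=\max\Big\{\beta q,\ 2\beta+1-\frac2q\Big\}.$$
Then $\nu<2\beta$. Moreover $\nu=\beta q\le1$ if $s\le d/q$, and $\nu=2\beta+1-2/q\ge1$ if $s\ge d/q$. Finally, let
$$\Theta_p=\begin{cases}\dfrac p2+\dfrac1\nu,&1<p\le2,\\[2mm]\max\Big\{\dfrac1{p-1}+\dfrac1\nu,\ 1+\dfrac1{(p-1)\nu}\Big\},&p\ge2,\end{cases}\qquad \frac1{\gamma_p}=\max\Big\{1+\frac1{2\beta},\ \Theta_p\Big\}.\tag{2}$$
Constants $c,C>0$ depend only on $p,s,q,\ell,d$, and $m$ is sufficiently large throughout.

**Theorem 1** *For every $p>1$ we have $\mathcal R_p(m)\ge c\,m^{-\gamma_p}$. If $p\le2$ or $s\le d/q$, this remains true when the noise level is known to be $\sigma=1$.*

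**Theorem 2** *For every $p>1$ we have $\mathcal R_p(m)\le C\,m^{-\gamma_p}$, unless $p>2$ and $\Theta_p=1+1/(2\beta)$. At this value of $p$, if it exists, the bound holds with an extra factor $(\log m)^{2p-1}$.*

Formula (2) gives $\gamma_p>\gamma_2$ for all $p\ne2$. Thus, although the noise is Gaussian, every other $p$-loss has a sample dependent scheme that is polynomially better on $\mathcal F$ than all linear estimators.

**Corollary 3** *Let $s\ge d/q$, and put $p_-=2-2/\nu+1/\beta$ and $p_+=1+2\beta/\nu$. Then $1\le p_-<2<p_+\le3$.*

*(a) If $p_-<p<p_+$, every sample dependent scheme misses the minimax rate $m^{-2s/(2s+d)}$ by a power of $m$.*

*(b) If $1<p\le p_-$ or $p>p_+$, some sample dependent scheme attains that rate up to a constant.*

**Corollary 4** *Let $\ell=s=q=1$. For $d=1$,*
$$\gamma_p=\frac2{2+p}\quad(1<p\le2),\qquad\gamma_p=1-\frac1p\quad(2\le p\le3),\qquad\gamma_p=\frac23\quad(p\ge3).$$
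*For $d\ge2$ we have $1/\gamma_p=d+p/2$ if $p\le2$, and $1/\gamma_p=d+1/(p-1)$ if $p\ge2$.*

The case $p=2$ is the classical suboptimality of linear estimators; see Donoho and Johnstone [7], and [12] for total variation on grids. Suzuki [16] used this phenomenon to separate deep networks from kernel ridge regression. Those lower bounds require linearity in the outputs, so they do not apply when $p\ne2$. Corollary 3(a) extends the separation to an interval of losses. Part (b) shows that, for sample dependent kernels, this interval cannot be enlarged.

Lower bounds for kernel methods with arbitrary losses, such as that of [11], use only the span of the kernel sections. On $\mathcal F$, dimension alone gives no more than $m^{-\nu}$, and $\gamma_p<\nu$. Upper bounds for non-quadratic losses in Hilbertian smoothness classes appear in [10, 14]. Gains from choosing $p$ under non-Gaussian noise are studied in [4]. To our knowledge, Theorems 1 and 2 are new for every $p\neq2$.

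The results have two limits. First, we do not claim that a fixed kernel attains $\gamma_p$. The kernels in Theorem 2 depend on $\overline X$, $p$ and $\mathcal F$, and have narrow spikes at the inputs. Second, when $p>2$ and $s>d/q$, our lower bound uses both $\sigma=0$ and $\sigma=1$.

For the lower bound we write $f_z$ as a linear map applied to pseudo-responses. The noise bounds the size of this map. Monotonicity of the optimality equations bounds how far a small bump can move the pseudo-responses. For the upper bound we make the loss perform shrinkage. The link between a loss and a sparse penalty goes back to Girosi [8], spiky kernels are used in [9], and level dependent thresholding is classical [5, 7].

## 2 Some lemmas

On $\mathbb R^m$, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ is the $\ell^p$ norm. Put $p'=p/(p-1)$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$, acting coordinatewise on vectors. For a positive semi-definite matrix $Q$, the system
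$$r+Q\alpha=y,\qquad\alpha=\psi(r)\tag{3}$$
has a unique solution, because it says that $\alpha$ maximizes $\langle\alpha,y\rangle-\frac12\alpha^\top Q\alpha-|\alpha|_{p'}^{p'}/p'$. The solution is odd and continuous in $y$.

**Lemma 5** *Fix $\overline X$.*

*(a) For each scheme (1) there are $Q\succeq0$ and a linear map $B:\mathbb R^m\to L^2(X)$ such that $f_z=B\alpha$, where $\alpha$ solves (3).*

*(b) Let the $x_i$ be distinct. Let $\Omega$ be a nonnegative quadratic form on $\mathbb R^m$, let $G:\mathbb R^m\to L^2(X)$ be linear, and put*
$$\hat g=\arg\min_g\ |y-g|_p^p/p+\Omega(g).\tag{4}$$
*Then there are schemes (1) for which $\mathbb E(\|f_z-G\hat g\|^2\mid\overline X)$ is arbitrarily small, uniformly in $\|f\|_\infty\le1$ and $\sigma\le1$.*

*Proof.* (a) With $r_i=y_i-f_z(x_i)$, the optimality condition is $f_z=\frac p{2\lambda m}\sum_i\psi(r_i)K(\cdot,x_i)$.

(b) Let $e_i$ be the coordinate vectors. Smoothing $Ge_i$ and adding narrow tents gives continuous $h_i$ with $h_i(x_k)=\delta_{ik}$ and $\|h_i-Ge_i\|\le\vartheta$. Give $\sum_ig_ih_i$ the squared norm $\Omega(g)+\vartheta|g|^2$. This finite-dimensional Hilbert space has a Mercer kernel.

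For $\lambda=p/m$, the coefficient vector of $f_z$ minimizes (4) with $\vartheta|g|^2$ added. Its $\ell^p$ norm is at most $2|y|_p$. By uniqueness of $\hat g$, it converges to $\hat g$ locally uniformly in $y$ as $\vartheta\to0$. This proves the claim. □

Consider a shift of the data from $y$ to $y+w$. Write $\Delta$ for the resulting change in a quantity, and call $\mathcal E=\langle w,\Delta\alpha\rangle$ the *energy* of the shift. We use the elementary estimate
$$b(t,h):=h\big(\psi(t+h)-\psi(t)\big)\asymp h^2(|t|+|h|)^{p-2}.\tag{5}$$
In particular, $b(t,h)\le C|h|^p$ for $p\le2$, and $b(t,h)\ge c|h|^p$ for $p\ge2$.

**Lemma 8** below and all the lower bounds rest on the following stability estimates.

**Lemma 6** *(a) $|r|_p^p\le|r|_p^p+\alpha^\top Q\alpha=\langle y,\alpha\rangle\le|y|_p^p$.*

*(b) $\mathcal E=\sum_ib(r_i,\Delta r_i)+\Delta\alpha^\top Q\Delta\alpha\le C\sum_ib(r_i,w_i)$.*

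*(c) Let $p\ge2$ and $t\ge1$. If $w'$ is a second shift from the same $y$, with energy $\mathcal E'$, then $t|\langle w',\Delta\alpha\rangle|\le\mathcal E+Ct^p\mathcal E'$.*

*Proof.* The identities follow from (3). Hölder's inequality gives $\langle y,\alpha\rangle\le|y|_p|r|_p^{p-1}$, and hence (a).

Since $\psi$ is increasing, for every real $h$,
$$h\,\Delta\alpha_i\le b(r_i,\Delta r_i)+b(r_i,h).\tag{6}$$
Taking $h=2w_i$ and summing gives $2\mathcal E\le\mathcal E+\sum_ib(r_i,2w_i)$, which proves (b).

For (c), write $w'=\Delta'r+Q\Delta'\alpha$. Apply (6) with $h=\pm t\Delta'r_i$, and use $b(r_i,\pm t\Delta'r_i)\le Ct^pb(r_i,\Delta'r_i)$. The remaining term satisfies
$$t|\Delta'\alpha^\top Q\Delta\alpha|\le\Delta\alpha^\top Q\Delta\alpha+t^2\Delta'\alpha^\top Q\Delta'\alpha.\qquad\square$$

**Lemma 7** *Let $0\preceq A\preceq I$. One can couple $\xi\sim N(0,I)$ and $w\sim N(0,A)$ so that, for every measurable $F:\mathbb R^m\to\mathbb R^m$ of polynomial growth,*
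$$\mathbb E\langle w,F(\xi+w)-F(\xi)\rangle=\mathbb E\langle A\xi,F(\xi)\rangle.$$
*If $A=vv^\top$, then $w=\zeta v$ with $\zeta$ standard normal and $\mathbb E(|\zeta|\mid\xi)\ge1/2$.*

*Proof.* Take $\xi^0\sim N(0,I-A/4)$ independent of $w$, and put $\xi=\xi^0-w/2$. Both $\xi$ and $\xi+w$ are standard normal. Also $\mathbb E(w\mid\xi)=-A\xi/2$ and $\mathbb E(w\mid\xi+w)=A(\xi+w)/2$, which gives the identity. In the rank one case, $\zeta$ given $\xi$ is normal with variance $1-|v|^2/4\ge3/4$. □

The next lemma shows that noise cannot concentrate in a prescribed small set of residuals. It uses the Mazur map and the standard approximation of Hölder maps by Lipschitz maps; see [2].

**Lemma 8** *Let $p\le2$ and $y=v+\xi$, with $v$ fixed and $\xi\sim N(0,I)$. For every set $W$ of $k\ge1$ indices,*
$$\sum_{i\in W}\mathbb E|r_i|^p\le C\big(m^{1-p/2}k^{p/2}+|v|_p^p\big).$$

*Proof.* Put $F(y)=(|r_i|^{p/2}\operatorname{sgn}r_i)_{i\in W}$. The squared increment of $|t|^{p/2}\operatorname{sgn}t$ is comparable to $b(t,h)$. By Lemma 6(b),
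$$|F(y)-F(y')|^2\le C|y-y'|_p^p\le Cm^{1-p/2}|y-y'|^p.\tag{7}$$
On a maximal $\sqrt k$-separated subset of $\mathbb R^m$, the map $F$ therefore has Lipschitz constant at most $\Lambda=Cm^{1/2-p/4}k^{p/4-1/2}$.

Kirszbraun's theorem extends this restriction to a $\Lambda$-Lipschitz map $\tilde F:\mathbb R^m\to\mathbb R^k$. By (7), $|F-\tilde F|\le C\Lambda\sqrt k$ everywhere. By the Gaussian Poincaré inequality, each coordinate of $\tilde F(\xi)$ has variance at most $\Lambda^2$.

Since $F$ is odd, $\mathbb EF(\xi)=0$. Hence
$$\mathbb E|F(\xi)|^2\le\mathbb E|F(\xi)-\mathbb E\tilde F(\xi)|^2\le Ck\Lambda^2.$$
The first inequality in (7) accounts for $v$. □

We now turn to shrinkage. If $p>2$, put $J=0$ and $\kappa=p-1$. If $p<2$, let $J\ge1$ be an integer, to be chosen in terms of $p,\beta,\nu$, and put $\kappa=(p'-1)^J$. In both cases $\kappa>1$.

**Lemma 9** *Let $p\ne2$. There is an odd 1-Lipschitz function $S$ with these properties.*

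*(a) $|S(x)|\le|x|^\kappa$. For large $x>0$ we have $S(x)=xF(x^{-\eta})$, where $\eta>0$, $F$ is smooth near $0$, and $F(0)>0$.*

*(b) Let $w\in\mathbb R^m$ and $T>0$, and let $i_1,\dots,i_J$ be distinct indices outside $\operatorname{supp}w$. There are a nonnegative quadratic form $\Omega$ and a linear form $\Lambda$, involving only these indices and $\operatorname{supp}w$, such that the solution of (4) satisfies*
$$\big|\Lambda(\hat g)-TS(\langle w,y\rangle/T)\big|\le|w|_{p'}\sum_{l=1}^J|y_{i_l}|.$$

*Proof.* For $w=0$ take $\Lambda=0$. Otherwise put $Y_0=\langle w,y\rangle$ and $c_0=\langle w,g\rangle$. By Hölder's inequality, the least loss on $\operatorname{supp}w$ for a given $c_0$ is $|Y_0-c_0|^p/(p|w|_{p'}^p)$.

*Case $p>2$.* Take $\Omega=\frac12T^{p-2}|w|_{p'}^{-p}c_0^2$ and $\Lambda=c_0$. The minimizer is $c_0=TS(Y_0/T)$, where $S=\psi(x-S)$. This function is odd and 1-Lipschitz, and $|S(x)|\le|x|^{p-1}$.

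For $x>0$, the ratio $F=S/x$ solves $F+x^{-\eta}F^{1/(p-1)}=1$ with $\eta=(p-2)/(p-1)$. The implicit function theorem gives (a).

*Case $p<2$.* Put $c_l=|w|_{p'}g_{i_l}$ and $Y_l=|w|_{p'}y_{i_l}$ for $1\le l\le J$. Take
$$\Omega=\tfrac12T^{p-2}|w|_{p'}^{-p}\sum_{l=1}^J(c_l-c_{l-1})^2,\qquad\Lambda=c_J.$$
By scaling we may assume $T=1$. The optimality equations are
$$\psi(Y_l-c_l)=\sum_{k:\,|k-l|=1}(c_l-c_k),\qquad0\le l\le J.$$
Compare two solutions at an index that maximizes $c_l-c_l'$. This gives
$$\max_l(c_l-c_l')\le\max_l(Y_l-Y_l').\tag{8}$$
Let $S(x)$ be the value of $c_J$ for the data $(x,0,\dots,0)$. Then (8) yields (b) and the Lipschitz bound.

For $x>0$, (8) also gives $0\le c_l\le x$. Summing the equations gives
$$c_{l-1}-c_l=\sum_{k\ge l}\psi(c_k)\quad(1\le l\le J),\qquad\psi(x-c_0)=\sum_{k\ge1}\psi(c_k).$$
Thus $c_l\le c_{l-1}^{p'-1}$, and so $S(x)\le x^\kappa$.

With $c_l=xF_l$ and $u=x^{-(2-p)}$, the system becomes
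$$F_{l-1}-F_l=u\sum_{k\ge l}\psi(F_k),\qquad\psi(1-F_0)=\sum_{k\ge1}\psi(F_k).$$
At $u=0$ it is solved by $F_l=1/(1+J^{p'-1})$. The Jacobian there is nonsingular: the first $J$ equations force a null vector to be constant, and the last forces it to vanish. The implicit function theorem gives (a) with $\eta=2-p$. □

Richardson extrapolation removes the bias of $S$ at large arguments. Fix an integer $M\ge1/\eta$. Choose $b_1,\dots,b_M$ with $\sum_lb_l=1/F(0)$ and $\sum_lb_ll^i=0$ for $1\le i<M$. Put $T_l=l^{1/\eta}T$.

**Lemma 10** *Suppose that $\mathbb E|Y_l-\theta|^{2\kappa}\le Cv^\kappa$ for $l=1,\dots,M$. Then $\hat\theta=\sum_lb_lT_lS(Y_l/T_l)$ satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le C\big(\min\{\theta^2,T^2\}+v^\kappa T^{2-2\kappa}\big).$$

*Proof.* For $|\theta|\ge CT$, Taylor's formula gives
$$\sum_lb_lT_lS(\theta/T_l)=\theta\sum_lb_lF\big(l(T/|\theta|)^\eta\big)=\theta+O(T).$$
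For all $\theta$ the left side is $O(|\theta|)$. The Lipschitz property therefore gives
$$\mathbb E(\hat\theta-\theta)^2\le C(\min\{\theta^2,T^2\}+v).$$
This suffices unless $\theta^2<v<T^2$. In that case use $|T_lS(Y_l/T_l)|\le|\theta|+T_l^{1-\kappa}|Y_l-\theta|^\kappa$. □

## 3 Proof of the Results

We first prove a Bayes lower bound that holds for every fixed $\overline X$.

Divide $X$ into $N$ equal dyadic cubes, where $4\le N\le m$, and put $n=m/N$. Let $\phi_1,\dots,\phi_N$ be rescaled copies of one nonzero smooth bump, supported inside the respective cubes, with $0\le\phi_j\le1$. Then $\|\phi_j\|=c_\phi N^{-1/2}$. Put $u_j=\phi_j/\|\phi_j\|$ and $U=\operatorname{span}\{u_j\}$. We also write $\phi_j$ and $f$ for their vectors of values on $\overline X$.

Let $k$ divide $N$, and split the cubes into $k$ equal groups. Independently, each group is left empty with probability $1/2$. Otherwise one of its cubes, chosen uniformly, receives a uniform sign $\chi_j=\pm1$. All other $\chi_j$ are zero. For $0<a\le1$ put
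$$f=a\sum_j\chi_j\phi_j,\qquad\delta=\frac k{2N}.$$
Then $\mathbb E\chi_i\chi_j=\delta$ if $i=j$, and $\mathbb E\chi_i\chi_j=0$ otherwise. Also
$$\omega_\ell(f,t)_q\le Ca\delta^{1/q}\min\{1,tN^{1/d}\}^\ell.$$
So $f\in\mathcal F$ whenever $a\delta^{1/q}N^\beta\le c$. Let $R_\sigma$ be the Bayes risk for this prior at noise level $\sigma$.

**Proposition 11** *Fix $\overline X$.*

*(0) If $a^2n\le1$, every estimator has $R_1\ge ca^2\delta$.*

*For every scheme (1), the following also hold.*

*(i) If $p\le2$ and $\delta a^2n^{2/p}\le1$, then $R_1\ge ca^2\delta$.*

*(ii) If $p>2$ and $\delta n^{p-1}\le1$, then $R_1\ge ca^2\delta$.*

*(iii) If $p>2$ and $\delta(a^2n)^{p-1}\le1$, then $R_0+R_1\ge ca^2\delta$.*

*Proof.* Call a cube *crowded* if it contains more than $4n$ inputs. At most $N/4$ cubes are crowded.

For (0), take a cube $j$ that is not crowded, and condition on $\chi_j\ne0$ and on the other groups. The two signs give Gaussian means at distance at most $4$. The coordinate along $u_j$ therefore contributes at least $c\delta a^2/N$ to the risk. Summing proves (0). From now on we may assume $a^2n\ge1$.

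*A common reduction.* Use Lemma 5(a). Projecting onto $U$ does not increase the risk, so we may assume that $B$ maps into $U$. Put $R=R_1$ in (i) and (ii), and $R=R_0+R_1$ in (iii).

For an orthogonal projection $\Pi$ in $U$ of rank at most $N/2$, let
$$v_j=(I-\Pi)u_j,\qquad\Gamma=\mathbb E\sum_j\chi_j\langle v_j,f_z\rangle.$$
Here $\sigma=1$ in (i) and (ii), and $\sigma=0$ in (iii). We have $\sum_j\|v_j\|^2\ge N/2$ and $\mathbb E\|\sum_j\chi_jv_j\|^2\le\delta N$. Hence
$$\Gamma\ge\tfrac12c_\phi a\delta\sqrt N-\sqrt{\delta NR}.$$
It suffices to find $\Pi$ such that
$$\Gamma\le C\sqrt{\delta NR}.\tag{9}$$

Given $\chi_j=\pm1$, the data have the law of $y^0\pm a\phi_j$, where $y^0$ denotes the data conditioned on the group of $j$ being empty. That event has probability $1/2$. So for any real function $F$ of polynomial growth,
$$|\mathbb E\chi_jF(y)|\le\delta\sum_\pm\mathbb E|F(y\pm a\phi_j)-F(y)|.\tag{10}$$

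*Proof of (i).* We may assume $Q\succ0$. Indeed, we can replace $Q$ by $Q+\vartheta I$, keep $B$, and let $\vartheta\to0$, using Lemma 6(a) for domination. Then $y\mapsto\alpha$ is continuously differentiable, with derivative
$$H=(Q+D)^{-1},\qquad D=\operatorname{diag}\big(|r_i|^{2-p}/(p-1)\big).$$
Put $\bar H=\mathbb EH$ and $\Xi=\bar H^{-1}-Q$. We have $H\preceq Q^{-1}$, and operator convexity of the inverse gives $\bar H\succeq(Q+\mathbb ED)^{-1}$. Thus
$$0\preceq\Xi\preceq\mathbb ED.$$

Let $L=B\bar H$. Gaussian integration by parts gives $Le_i=\mathbb E[\xi_i(f_z-f)]$. By Bessel's inequality the Hilbert–Schmidt norm satisfies $\|L\|_{HS}^2\le R$. By (3),
$$f_z=L(y-r+\Xi\alpha).\tag{11}$$

Put $E_0=a^pn$, and note that $n^{1-p/2}\le E_0$. Let $W$ contain the $N/4$ indices with the largest values of $\mathbb E|r_i|^p$. Since $\mathbb E|f|_p^p\le\delta a^pm$, Lemma 8 gives $\sum_{i\in W}\mathbb E|r_i|^p\le CNE_0$. So $\mathbb E|r_i|^p\le CE_0$ outside $W$. By Jensen's inequality, $\mathbb ED_{ii}\le CE_0^{2/p-1}$ there.

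Let $\Pi$ project onto the span of the $Le_i$ with $i\in W$ and the $u_j$ of the crowded cubes. The vectors $w_j=L^*v_j$ vanish on $W$. Therefore
$$\sum_j|w_j|^2\le R,\qquad w_j^\top(\mathbb ED)w_j\le CE_0^{2/p-1}|w_j|^2.\tag{12}$$

If cube $j$ is crowded, then $w_j=0$. Otherwise the shift $\pm a\phi_j$ has energy $\mathcal E\le CE_0$, by Lemma 6(b). We bound its effect on the three terms of (11). First,
$$|\langle w_j,a\phi_j\rangle|\le C|w_j|E_0^{1/p}.$$
Second, separate the indices with $|\Delta r_i|\le|r_i|$ from the others. By (5),
$$|\langle w_j,\Delta r\rangle|\le C(w_j^\top Dw_j)^{1/2}\mathcal E^{1/2}+C|w_j|\mathcal E^{1/p}.$$
Third, (5) gives $D_{ii}(\Delta\alpha_i)^2\le Cb(r_i,\Delta r_i)$, and so $\Delta\alpha^\top H^{-1}\Delta\alpha\le C\mathcal E$. Hence
$$|\langle\Xi w_j,\Delta\alpha\rangle|\le C(w_j^\top\Xi H\Xi w_j)^{1/2}\mathcal E^{1/2},\qquad\mathbb E\,\Xi H\Xi=\Xi(Q+\Xi)^{-1}\Xi\preceq\mathbb ED.$$

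By (12), each of the three terms has expectation at most $C|w_j|E_0^{1/p}$. Now (10) gives $\Gamma\le C\delta E_0^{1/p}\sqrt{NR}$. The hypothesis is $\delta E_0^{2/p}\le1$, so (9) follows.

*Proof of (ii) and (iii).* For $\rho^2=1/(4n)$ we have $h^2\le\rho^2+\rho^{2-p}|h|^p$ for all real $h$. Thus, with $\mu=Cn^{p/2-1}$, every shift satisfies
$$|\Delta r|^2\le N/4+\mu\mathcal E.\tag{13}$$
Put
$$\tilde y=(Q+\mu I)\alpha=y-r+\mu\alpha,\qquad L=B(Q+\mu I)^{-1},$$
so that $f_z=L\tilde y$. By (13), every shift $w$ satisfies
$$\langle w,\Delta\tilde y\rangle=|w|^2-\langle w,\Delta r\rangle+\mu\mathcal E\ge\tfrac12\big(|w|^2+\mu\mathcal E-N/4\big).\tag{14}$$

Let $\tau$ be the $(N/2)$-th largest singular value of $L$, and let $\Pi$ project onto the first $N/2$ left singular vectors. If $\tau=0$, then $\Gamma=0$. Otherwise put $w_j=L^*v_j/\tau$, and let $A$ be $L^*L/\tau^2$ with its eigenvalues truncated at $1$. Then
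$$\sum_jw_jw_j^\top\preceq A\preceq I,\qquad N/2\le\operatorname{tr}A\le N,\qquad A=ZL/\tau,$$
for some operator $Z$ with $\|Z\|_{HS}^2\le N$.

At noise level $\sigma=1$, define $h(A')=\mathbb E\langle A'\xi,\alpha\rangle$. This is linear in $A'$. For $0\preceq A'\preceq I$ it is the mean energy of the shift in Lemma 7, so it is nonnegative. Apply Lemma 7 to (14), conditionally on $f$:
$$\tfrac12\big(N/4+\mu h(A)\big)\le\mathbb E\langle A\xi,\tilde y\rangle=\tau^{-1}\mathbb E\langle Z^*\xi,f_z-f\rangle\le\tau^{-1}\sqrt{NR}.$$
Therefore
$$\tau\big(N+\mu h(A)\big)\le8\sqrt{NR}.\tag{15}$$

Put $t=\sqrt n$ in (ii) and $t=a\sqrt n$ in (iii). In both cases $t\ge1$ and $\delta t^{2p-2}\le1$. With $w_\chi=\sum_j\chi_jw_j$ and $g=y-r$,
$$\Gamma=\tau\,\mathbb E\langle w_\chi,g\rangle+\tau\mu\,\mathbb E\langle w_\chi,\alpha\rangle.\tag{16}$$

Let $\mathcal E_*$ be the energy of the shift from $\sigma\xi$ to $\sigma\xi+f$. By Lemma 6(a),(b) and the independence of $f$ and $\xi$, we have $\mathbb E\mathcal E_*\le C\delta m$ in (ii) and $\mathbb E\mathcal E_*\le C\delta a^pm$ in (iii). In both cases
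$$\mu\,\mathbb E\mathcal E_*\le C\delta Nt^p\le CN.\tag{17}$$
Also $\mathbb E|f|^2\le\delta Nt^2\le N$. By (13), this shift changes $g$ by a vector with $\mathbb E|\Delta g|^2\le CN$.

The vector $w_\chi$ is centered and independent of $\xi$, and $\mathbb E|w_\chi|^2\le\delta N$. So the first term of (16) equals $\tau\mathbb E\langle w_\chi,\Delta g\rangle$, which is at most $C\tau\sqrt\delta N$. By (15) this is at most $C\sqrt{\delta NR}$.

For the second term we show that
$$\mu\,\mathbb E\langle w_\chi,\alpha\rangle\le C\delta t^{p-1}\big(N+\mu h(A)\big).\tag{18}$$
Since $\delta t^{p-1}\le\sqrt\delta$, inequalities (15) and (18) then give (9).

In case (ii), let $\mathcal E_j$ be the energy of the shift $\pm a\phi_j$ from $y$, for either fixed sign. The bumps have disjoint supports, so Lemma 6(a),(b) gives $\sum_j\mathbb E\mathcal E_j\le Cm$. Apply Lemma 6(c), taking for $w'$ the shift $\zeta w_j$ of Lemma 7. Since $\mathbb E(|\zeta|\mid f,\xi)\ge1/2$,
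$$\mathbb E|\langle w_j,\Delta\alpha\rangle|\le C\big(t^{-1}\mathbb E\mathcal E_j+t^{p-1}h(w_jw_j^\top)\big).$$
Sum over $j$ and use (10). Since $\mu m/t\le CNt^{p-1}$, we obtain (18).

In case (iii), define the convex function
$$\Phi(w)=\inf\{|u|_p^p+v^\top Qv:\ u+Qv=w\}.$$
It satisfies $\Phi(xw)\le x^p\Phi(w)$ for $x\ge1$. Taking $u=\Delta r$ and $v=\Delta\alpha$ shows that $\Phi(w)$ is at most $C$ times the energy of the shift $w$ from any starting point.

Condition on the support $\Sigma$ of $\chi$. By Jensen's inequality, replacing the signs by standard normal variables costs only a constant factor. Lemma 7 then gives
$$\mathbb E\big(\Phi(w_\chi)\mid\Sigma\big)\le C\,h\Big(\sum_{j\in\Sigma}w_jw_j^\top\Big).$$
Averaging over $\Sigma$ gives $\mathbb E\Phi(w_\chi)\le C\delta h(A)$.

Here $\sigma=0$, so $\mathcal E_*=|\alpha|_{p'}^{p'}+\alpha^\top Q\alpha$. Young's inequality gives
$$t\langle w_\chi,\alpha\rangle\le\mathcal E_*+t^p\Phi(w_\chi).$$
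Together with (17), this proves (18). □

*Proof of Theorem 1.* Average Proposition 11 over $\overline X$. In each application below, $N$ is a power of $2^d$ that is a sufficiently large constant multiple of the stated order.

First take $k=N$, $a=cN^{-\beta}$ and $N\asymp m^{1/(1+2\beta)}$. Part (0) gives the lower bound $cm^{-2\beta/(2\beta+1)}$, for all estimators.

Next take $k$ to be a power of two with $k\asymp\max\{1,N^{1-\nu}\}$, and $a=c\min\{1,N^{(1-\nu)/2}\}$. The prior is supported on $\mathcal F$, and $a^2\delta\asymp N^{-\nu}$. Up to constants, the hypotheses of Proposition 11 read as follows:

- For $p\le2$, part (i) requires $m\le N^{1+\nu p/2}$.
- For $p>2$ and $\nu\le1$, part (ii) requires $m\le N^{1+\nu/(p-1)}$.
- For $p>2$ and $\nu>1$, part (iii) requires $m\le N^{\nu+1/(p-1)}$.

In each case the condition is $m\le N^{\nu\Theta_p}$. Take $N\asymp m^{1/(\nu\Theta_p)}$, which is at most $m$ because $\nu\Theta_p>1$. This gives the lower bound $cm^{-1/\Theta_p}$. Only the last case uses $\sigma=0$. □

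*Proof of Theorem 2.* Let $V_j$ be the space of piecewise polynomials of degree less than $\ell$ in each variable on the $N_j=2^{jd}$ dyadic cubes of level $j$. We use the Whitney-type estimate [6]
$$\operatorname{dist}_{L^q}(f,V_j)\le C\omega_\ell(f,2^{-j})_q.$$

Choose orthonormal bases of $V_0$ and of the spaces $V_{j+1}\ominus V_j$, as in [1]. Each basis function $\varphi$ of level $j$ is supported on one cube of level $j$ and satisfies $\|\varphi\|_\infty\le CN_j^{1/2}$. There are at most $C$ of them per cube. We count the basis of $V_0$ in level $0$.

For $f\in\mathcal F$ and $j\ge1$, the coefficients $\theta=\langle f,\varphi\rangle$ of level $j$ satisfy
$$|\theta|\le N_j^{-1/2},\qquad\sum|\theta|^q\le CN_j^{1-q/2-\beta q},\qquad\sum\theta^2\le CN_j^{-\nu}.\tag{19}$$
The first bound uses $\|f\|_\infty\le1$. The second follows from the Whitney estimate and Hölder's inequality. The third follows from the first two.

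Put
$$\varepsilon^2=m^{-\gamma_p},\qquad N_-=m\varepsilon^2,\qquad N_+=\varepsilon^{-2/\nu}.$$
Then $N_-\le N_+\le m^{1-c}$. Define real numbers $j_\pm$ by $N_\pm=2^{dj_\pm}$, and put
$$d_j=\min\{|j-j_-|,|j-j_+|\},\qquad m_j=\lfloor cm(1+d_j)^{-2}\rfloor.$$
We estimate the coefficients of levels $j>j_+$ by zero. By (19) this costs $C\varepsilon^2$.

*Allocation of the sample.* Split the basis functions of each level $j\le j_+$ into boundedly many families with disjoint supports. Give each family $M$ blocks of $m_j$ sample indices (one block if $p=2$), with all blocks disjoint. For small $c$ this uses at most $m/2$ indices. The remaining indices provide $J$ spare indices for each pair of a basis function and one of its blocks.

For such a pair, put $w_i=\varphi(x_i)/m_j$ on the block and $w_i=0$ elsewhere. Almost surely these vectors have disjoint supports. Each $Y=\langle w,y\rangle$ has mean $\theta$. Since $N_j\le m_j$, Rosenthal's inequality gives
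$$\mathbb E|Y-\theta|^t\le C_tm_j^{-t/2}\qquad(t\ge2).$$
For $p<2$ we have $\mathbb E|w|_{p'}^{p'}\le Cm_j^{1-p'}N_j^{p'/2-1}$. By Jensen's inequality,
$$\mathbb E|w|_{p'}^2\le CN_j^{-1}(N_j/m_j)^{2/p}.\tag{20}$$

*The estimator.* For $j\le j_-$, put no penalty on the coordinates used by $\varphi$, and estimate $\theta$ by $\langle w,\hat g\rangle=Y$ from one block. These levels cost $\sum_{j\le j_-}CN_j/m_j\le C\varepsilon^2$. For $p=2$ we have $j_-=j_+$, so nothing remains.

For $j_-<j\le j_+$, apply Lemma 9 to each of the $M$ blocks, and combine the outputs as in Lemma 10, with a threshold $T$ depending on $j$. Let $\Omega$ be the sum of all the quadratic forms. They involve disjoint coordinates, so problem (4) separates. The resulting series estimator has the form $G\hat g$. By Lemma 5(b), it suffices to bound its risk.

Define
$$P(N)=\min_{T>0}\Big\{T^{2-q}N^{1-q/2-\beta q}+Nm^{-\kappa}T^{2-2\kappa}\Big\},\tag{21}$$
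and at level $j$ use the minimizing $T$ for $N=N_j$. By Lemmas 9 and 10 and by (19) and (20), level $j$ costs at most
$$C(1+d_j)^{2\kappa}P(N_j)+C\,\mathbf 1_{\{p<2\}}(N_j/m_j)^{2/p}.\tag{22}$$
For $p<2$, the inequality $1/\gamma_p\ge p/2+1/\nu$ gives $(N_+/m)^{2/p}\le\varepsilon^2$. So the second terms of (22) sum to at most $C\varepsilon^2$.

The function $P$ is a constant times a power of $N$ times a power of $m$. We evaluate it at the two ends.

- At $N=N_-$, take $T^2=1/m$. The second term of (21) equals $\varepsilon^2$. The first is at most $\varepsilon^2$ exactly when
$$1/\gamma_p\ge1+1/(2\beta).\tag{23}$$
- At $N=N_+$, take $T^2=N_+^{-\max\{1,\nu\}}$. The first term of (21) equals $\varepsilon^2$. The second is at most $\varepsilon^2$ exactly when
$$\frac1{\gamma_p}\ge\max\Big\{\frac1\kappa+\frac1\nu,\ 1+\frac1{\kappa\nu}\Big\}.\tag{24}$$

Condition (23) holds by (2). For $p>2$, the right side of (24) is $\Theta_p$. For $p<2$, choose $J$ so large that $\kappa>\max\{2/p,\,2\beta/\nu\}$; then (24) holds strictly. Thus $P(N_\pm)\le2\varepsilon^2$.

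Outside the exceptional case of the theorem, at least one of (23) and (24) is strict. At the corresponding end, multiplying $T$ by a small positive or negative power of $m$ gives $P\le2\varepsilon^2m^{-c}$. Now $\log P(N_j)$ is affine in $j$, and $j_+-j_-\le\log_2m$. Hence $P(N_j)\le2\varepsilon^22^{-cd_j}$ between the two ends, and the first terms of (22) sum to at most $C\varepsilon^2$.

In the exceptional case $P(N_j)\le2\varepsilon^2$, and the sum is at most $C\varepsilon^2(\log m)^{2\kappa+1}$ with $\kappa=p-1$. □

*Proof of Corollaries 3 and 4.* For $\nu\ge1$, solving $\Theta_p\le1+1/(2\beta)$ gives $p\le p_-$ or $p\ge p_+$. The bounds on $p_\pm$ follow from $\nu<2\beta\le\nu+1$. The proof of Theorem 1 showed that no estimator improves on $m^{-2s/(2s+d)}$, so Theorems 1 and 2 give Corollary 3. Corollary 4 is formula (2) with $\beta=\nu=1/d$. □
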